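# Sharp Rate Barriers for Quadratically Terminating Riemannian Conjugate Gradient Methods with One Inverse Retraction

Claude

*Autonomous unpublished manuscript*

**Abstract** The Riemannian conjugate gradient (CG) method of Zhu and Sato replaces vector transport with one inverse retraction and leaves the formula for the CG parameter open. We determine how much can be gained by choosing this formula. We admit every formula that uses only step lengths, function values, and inner products taken at a single iterate, and that minimizes strictly convex quadratics in $n$ variables within $n$ exact line searches. We prove two lower bounds for $N$ iterations on any manifold of dimension at least $N+2$. They hold for all such formulae when both retractions are the exponential map, and for all continuous, scale-invariant ones when the retractions are arbitrary. For nonconvex functions with bounded Hessian, the squared gradient norm can remain of order $1/\log N$ under Wolfe steps. The Fletcher–Reeves formula attains this order in Euclidean space. For geodesically strongly convex functions with condition number $\kappa>1$, no such formula guarantees a relative error $O(N^{-a})$ with $a>(\sqrt\kappa+1)/(\sqrt\kappa-1)$. An explicit formula attains this exponent with the exponential map and exact line search when the curvature is bounded below. In that setting, a second inverse retraction gives linear convergence on small balls while keeping quadratic termination.

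**Keywords:** Riemannian optimization, conjugate gradient method, inverse retraction, quadratic termination, worst-case complexity, lower bound

## 1 Introduction

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal M, \tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $f$ is smooth ($C^\infty$). CG methods are among the standard algorithms for (1); see [1, 15, 16, 17].

A Riemannian CG method must combine vectors that belong to different tangent spaces. The classical tool is vector transport. Zhu and Sato [19] observed that the previous search direction can instead be recovered from the previous iterate by an inverse retraction. They proved $\liminf_k\|\nabla f(x_k)\|=0$ for the Fletcher–Reeves (FR) [6] and Dai–Yuan (DY) [3] formulae, and stated their algorithm for an unspecified parameter $\beta_k$.

This inverse retraction does not move the previous gradient. Hence the Polak–Ribière–Polyak (PRP) formula and Powell's restart test [14] are unavailable. These are the usual remedies for jamming, in which the directions become almost orthogonal to the gradient and the steps become very short. We ask whether some other formula, possibly using the whole history of the run, can take their place.

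The closest earlier results are Euclidean. Powell [14] showed that FR, once given a poor direction, keeps it on a two-dimensional quadratic. Nemirovski and Yudin [12] showed that several CG methods fail to accelerate on strongly convex functions. Das Gupta et al. [4] obtained nonasymptotic upper bounds for FR and PRP, and computed their worst cases for up to four iterations. Kuruzov et al. [10] force a whole class of subspace methods onto one trajectory, on which convergence is linear but not accelerated. Karimi and Vavasis [9] showed that quadratic termination is compatible with the optimal linear rate when further vectors can be stored and combined. We know of no earlier lower bound that measures the cost of doing without vector transport.

We obtain three results. Throughout, a formula may use only scalar data available at the iterates (Definition 1), and it must terminate in $n$ steps on strictly convex quadratics in $n$ variables (Definition 2).

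First, we characterize these formulae (Proposition 1). Whenever the observed data could have come from a quadratic, each of them must return the FR value during the first $n$ iterations.

Second, we construct jammed runs whose data could have come from a quadratic. This gives lower bounds for the whole class, in dimension $n\ge N+2$. The bound is of order $1/\log N$ for the squared gradient norm of a nonconvex function (Theorem 2). For the error of a strongly convex function it is of order $N^{-a}$, for every $a$ larger than

$$a_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$$

(Theorem 3). For retractions other than the exponential map, we also require the formula to be continuous and scale invariant.

Third, we show that these bounds are sharp. In Euclidean space FR attains the nonconvex bound, so no formula in the class improves the order of the rate implicit in [19]. With the exponential map, exact line search, and curvature bounded below, an explicit formula attains $O(N^{-a_\kappa})$ (Theorem 4). Both barriers disappear if one more inverse retraction is allowed (Proposition 3).

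Section 2 collects the background. Section 3 defines and characterizes the class of formulae. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

We write $\nabla f$ and $\nabla^2f$ for the Riemannian gradient and Hessian, and omit the base point from inner products and norms. We put $g_k=\nabla f(x_k)$ and $f_*=\inf f$. The local inverse of the exponential map $\exp_x$ is $\log_x$. Parallel transport from $x_k$ to $x_{k+1}$ along the geodesic joining them is $P_k$. On $\mathbb R^n$ we use $\exp_x(\xi)=x+\xi$ for both retractions unless we say otherwise.

### 2.2 Preliminaries

Let $R^{\rm fw}$ and $R^{\rm bw}$ be smooth retractions [1]. The method of [19] is as follows.

**Algorithm 1** (RCG with inverse retraction). Given $x_0$, set $\xi_0=-g_0$. While $g_k\ne0$, choose $\alpha_k>0$ and $\beta_k\in\mathbb R$, and set

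$$\begin{aligned}
x_{k+1}&=R^{\rm fw}_{x_k}(\alpha_k\xi_k), & \eta_k&=-\alpha_k^{-1}\big(R^{\rm bw}_{x_{k+1}}\big)^{-1}(x_k),\\
s_k&=\min\{1,\|\xi_k\|/\|\eta_k\|\}, & \xi_{k+1}&=-g_{k+1}+\beta_ks_k\eta_k .
\end{aligned}\tag{2}$$

Fix $c_1\in(0,\frac12)$. We call $\alpha_k$ an *exact Wolfe step* if

$$f(x_{k+1})\le f(x_k)+c_1\alpha_k\langle g_k,\xi_k\rangle,\qquad \langle g_{k+1},\eta_k\rangle=0. \tag{3}$$

Such steps give $\langle g_k,\xi_k\rangle=-\|g_k\|^2$. They satisfy the modified weak and strong Wolfe conditions of [19] for every choice of the curvature constants.

An open set $\mathcal C\subset\mathcal M$ is a *convex domain* if any two of its points are joined by exactly one geodesic in $\mathcal C$, this geodesic is minimizing, and it depends smoothly on its endpoints. Small geodesic balls and $\mathbb R^n$ are examples. Let $0<\mu<L$ and $\kappa=L/\mu$. We write $(f,x_0)\in\mathcal F_{\mu,L}(\mathcal C)$ if $f$ is smooth on $\mathcal M$, the eigenvalues of $\nabla^2f$ lie in $[\mu,L]$ on $\mathcal C$, and $\{f\le f(x_0)\}$ is a compact subset of $\mathcal C$.

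For such a pair and $R^{\rm fw}=R^{\rm bw}=\exp$, *exact line search* means that $\alpha_k$ is the first local minimizer along the search geodesic. The step then stays in $\mathcal C$, and

$$\eta_k=P_k\xi_k,\qquad s_k=1,\qquad\langle g_{k+1},\eta_k\rangle=0. \tag{4}$$

Our examples are obtained by interpolation. For triples $(x_i,g_i,f_i)$ consisting of two vectors and a number, write $\Delta x=x_j-x_i$, $\Delta g=g_j-g_i$, and

$$D_{ij}=f_j-f_i-\tfrac12\langle g_i+g_j,\Delta x\rangle .$$

A function $F$ *interpolates* the triples if $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$.

**Theorem 1** [18, Theorem 4 and Remark 2] *Let $\mu<L$ be real numbers. Suppose finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy*

$$|D_{ij}|\le\frac{\langle\Delta g-\mu\Delta x,\ L\Delta x-\Delta g\rangle}{2(L-\mu)}\quad\text{for all } i,j. \tag{5}$$

*Put $Q_i(x)=f_i+\langle g_i,x-x_i\rangle+\frac L2\|x-x_i\|^2$, and let $F-\frac\mu2\|\cdot\|^2$ be the convex envelope of $\min_iQ_i-\frac\mu2\|\cdot\|^2$. Then $F$ is $C^1$, it interpolates the triples, and $\frac L2\|\cdot\|^2-F$ is convex.*

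Inequality (5) combines the inequalities of [18] for the pairs $(i,j)$ and $(j,i)$. That paper assumes $\mu\ge0$. The general case follows by adding a multiple of $\|x\|^2$, which changes neither side of (5).

**Lemma 1** *In Theorem 1, suppose the points are distinct, and let $\delta>0$. There is a smooth interpolant whose Hessian has eigenvalues in $[\mu-\delta,L+\delta]$. If $\mu\le0<L$, it can also be taken to be at least $m-\delta$, where $m=\min_i\big(f_i-\|g_i\|^2/(2L)\big)$.*

*Proof* If $\mu\le0<L$, then $m-\frac\mu2\|\cdot\|^2$ is a convex minorant of $\min_iQ_i-\frac\mu2\|\cdot\|^2$, so $F\ge m$; compare [5]. Mollifying $F$ preserves this bound and gives Hessian eigenvalues in $[\mu,L]$. The errors in the values and gradients at the $x_i$ tend to zero with the mollification radius. Remove them by adding affine functions multiplied by fixed cutoff functions with disjoint supports. This correction tends to zero in $C^2$. □

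## 3 RCG with transport-free formulae

When $\beta_k$ is chosen, Algorithm 1 has produced the *record*

$$\mathcal H_k=\Big(f(x_0),\ \|g_0\|^2,\ \big(\alpha_j,\ f(x_{j+1}),\ \|g_{j+1}\|^2,\ \langle g_{j+1},\eta_j\rangle,\ \|\eta_j\|^2\big)_{j=0}^k\Big).$$

Together with the earlier parameters, it determines every $s_j$ and every inner product between vectors that the algorithm has formed at the same iterate.

**Definition 1** *A transport-free formula is a family of real functions $B_{n,k}$, used as $\beta_k=B_{n,k}(\mathcal H_k)$ on manifolds of dimension $n$.*

**Definition 2** *A formula has quadratic termination if, for every $n$, Algorithm 1 with exact line search minimizes every strictly convex quadratic on $\mathbb R^n$ in at most $n$ steps from every initial point.*

These definitions require no continuity and no sign condition. They cover the FR formula

$$\beta_k^{\rm FR}=\|g_{k+1}\|^2/\|g_k\|^2,$$

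the DY and conjugate descent formulae, hybrids of these, and their versions restarted every $n$ steps. They also cover any correction or restart test that is based on the record and is inactive on quadratics.

We call $\mathcal H_k$ *quadratic* if its step lengths and gradient norms are positive and, for $0\le j\le k$,

$$\langle g_{j+1},\eta_j\rangle=0,\qquad f(x_j)-f(x_{j+1})=\tfrac12\alpha_j\|g_j\|^2,\qquad\|\eta_j\|^2=\|g_j\|^4\sum_{l=0}^j\|g_l\|^{-2}. \tag{6}$$

Linear CG produces quadratic records. Conversely, its residual norms and step lengths can be prescribed freely; see [8, 11]. The next proof includes this known construction.

**Proposition 1** *A transport-free formula has quadratic termination if and only if $B_{n,k}(\mathcal H_k)=\beta_k^{\rm FR}$ for all $n$, all $k\le n-2$, and all quadratic records $\mathcal H_k$.*

*Proof* If the condition holds, the method coincides with linear CG on quadratics, and so it terminates.

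Conversely, fix $f_0\in\mathbb R$ and nonzero orthogonal vectors $g_0,\dots,g_{n-1}\in\mathbb R^n$, and put $g_n=0$. For positive parameters $\alpha_0,\dots,\alpha_{n-1}$, define

$$\xi_j=-\|g_j\|^2\sum_{l\le j}\frac{g_l}{\|g_l\|^2},\qquad x_j=\sum_{l<j}\alpha_l\xi_l,\qquad A\xi_j=\frac{g_{j+1}-g_j}{\alpha_j}.$$

The product $\langle\xi_i,g_l\rangle$ equals $-\|g_i\|^2$ for $l\le i$ and $0$ for $l>i$. Hence $\langle\xi_i,A\xi_j\rangle=\delta_{ij}\|g_j\|^2/\alpha_j$, and $A$ is symmetric positive definite. The quadratic $q(x)=f_0+\langle g_0,x\rangle+\frac12\langle x,Ax\rangle$ has gradient $g_j$ at $x_j$. Its minimizer is $x_n$, and FR generates $x_j,\xi_j$ from $x_0=0$. Every quadratic record with $k\le n-2$ arises in this way.

Let $x_j',\xi_j'$ be generated on $q$ by the given formula, and put $\mathcal K_j=\operatorname{span}\{g_0,\dots,g_{j-1}\}$. The restriction of $A$ to $\mathcal K_j$ takes values in $\mathcal K_{j+1}$ and does not depend on $\alpha_j,\dots,\alpha_{n-1}$. By induction, $x'_j\in\mathcal K_j$ and $\xi'_j\in\mathcal K_{j+1}$, and neither depends on $\alpha_j,\dots,\alpha_{n-1}$. Since $x_n\notin\mathcal K_{n-1}$, the run cannot stop early. Quadratic termination gives $x'_n=x_n$ for all values of the parameters.

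Suppose $x'_{j+1}=x_{j+1}$ for all values of the parameters, and vary $\alpha_j$. The fixed line $x'_j+\mathbb R\xi'_j$ contains every point $x_j+\alpha_j\xi_j$, so it equals $x_j+\mathbb R\xi_j$. This line meets $\mathcal K_j$ only at $x_j$. Thus $x'_j=x_j$, and $\xi'_j$ is parallel to $\xi_j$. Both directions have inner product $-\|g_j\|^2$ with $g_j$, so $\xi'_j=\xi_j$. Downward induction shows that the two runs coincide. Therefore $\beta_j=\beta_j^{\rm FR}$ for $j\le n-2$. □

We call a formula *regular* if each $B_{n,k}$ with $k\le n-2$ has two properties. It is continuous at every quadratic record. It is also unchanged when all entries other than the step lengths are multiplied by the same positive number. The FR and DY formulae of [19] are regular. Our lower bounds use the following assumption.

**Assumption 1** *The formula is transport-free and has quadratic termination. In addition, either* (a) *$R^{\rm fw}=R^{\rm bw}=\exp$, or* (b) *the formula is regular.*

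We next describe the Euclidean runs that such a formula cannot distinguish from linear CG.

**Definition 3** *A sequence of triples $(x_k,g_k,f_k)$ in a real inner product space, with $g_k\neq0$ and $f_k>f_{k+1}$, is a quadratic-like trajectory if*

$$x_{k+1}-x_k=2(f_k-f_{k+1})p_k,\qquad\langle g_{k+1},p_k\rangle=0,\qquad\text{where } p_k=-\sum_{l\le k}\frac{g_l}{\|g_l\|^2}. \tag{7}$$

Put $\xi_k=\|g_k\|^2p_k$ and $\alpha_k=2(f_k-f_{k+1})/\|g_k\|^2$. On any interpolant, the trajectory is then a run of FR with exact Wolfe steps, and its records satisfy (6). Multiplying all $g_k$ and $f_k$ by a positive constant preserves (7).

To move such a run to $\mathcal M$, fix $o\in\mathcal M$, identify $T_o\mathcal M$ isometrically with $\mathbb R^n$, and set $\Phi_t(z)=\exp_o(tz)$.

**Lemma 2** *Suppose Assumption 1 holds and $n=\dim\mathcal M\ge N+2$. Let $\bar f\in C^\infty(\mathbb R^n)$ interpolate a quadratic-like trajectory $(\bar x_k,\bar g_k,f_k)_{k=0}^N$ whose points lie in an open ball $\Omega$ centered at $0$. For small $t>0$ there are smooth functions $F_t$, with $F_t-\bar f$ supported in $\Omega$ and tending to $0$ in $C^2$ as $t\to0$, such that the following hold.*

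1. *The eigenvalues of the Hessian of $t^2F_t\circ\Phi_t^{-1}$ at $\Phi_t(z)$ tend to those of $\nabla^2\bar f(z)$, uniformly for bounded $z$.*
2. *If $f\circ\Phi_t=t^2F_t$ on $\Omega$, then Algorithm 1 can take $N$ exact Wolfe steps from $x_0=\Phi_t(\bar x_0)$, along curves in $\Phi_t(\Omega)$, with $t^{-2}f(x_k)\to f_k$ and $t^{-1}\|g_k\|\to\|\bar g_k\|$ for $k\le N$.*

*Proof* Pull the metric back by $\Phi_t$ and multiply it by $t^{-2}$. As $t\to0$, this metric converges to the Euclidean metric, smoothly on bounded sets. The pulled-back retractions converge in the same sense to $(z,v)\mapsto z+v$, and their inverses converge to subtraction.

The map $\Phi_t$ carries the gradient and Hessian operator of $F_t$ in the rescaled metric to those of $t^2F_t\circ\Phi_t^{-1}$. This proves claim 1 for any $F_t\to\bar f$ in $C^2$. It also lets us run the algorithm in rescaled coordinates. The true record is obtained by multiplying all entries other than the step lengths by $t^2$, which preserves (6). Let $\bar\alpha_k,\bar\xi_k$ be the Euclidean step lengths and directions.

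In case (a), put $z_0=\bar x_0$. Choose a linear isometry $U_0$ from $\mathbb R^n$ to the tangent space at $z_0$ that tends to the identity as $t\to0$. Define

$$z_{k+1}=\exp_{z_k}(\bar\alpha_kU_k\bar\xi_k),\qquad U_{k+1}=P_kU_k.$$

Then $z_k\to\bar x_k$ and $U_k\to\mathrm{id}$. Correct $\bar f$ near each $\bar x_k$ as in Lemma 1, so that $F_t(z_k)=f_k$ and the gradient of $F_t$ at $z_k$ is $U_k\bar g_k$. The correction tends to zero in $C^2$.

Suppose the directions have been $U_j\bar\xi_j$ for $j\le k$. The step $\bar\alpha_k$ reaches $z_{k+1}$, with $\eta_k=U_{k+1}\bar\xi_k$ and $s_k=1$. The record is quadratic, so Proposition 1 makes the next direction $U_{k+1}\bar\xi_{k+1}$. Induction proves claim 2.

In case (b), take $F_t=\bar f$. Suppose the run up to the $k$th point and direction converges to the Euclidean run. As a function of the trial step $\alpha$, the product $\langle g_{k+1},\eta_k\rangle$ converges uniformly near $\bar\alpha_k$ to

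$$\chi_k(\alpha)=\langle\nabla\bar f(\bar x_k+\alpha\bar\xi_k),\bar\xi_k\rangle .$$

If every $\chi_k$ changes sign at $\bar\alpha_k$, we can choose a zero $\alpha_k\to\bar\alpha_k$. The rescaled record then converges to a quadratic record. Regularity and Proposition 1 give $\beta_k\to\beta_k^{\rm FR}$, and $s_k\to1$. This completes the induction in that situation.

In general we do not need a sign change, because we may perturb the function instead. Take $\alpha_k=\bar\alpha_k$. This determines the next point $z_{k+1}$ and the vector $\eta_k$. At $z_{k+1}$, prescribe the value $f_{k+1}$, and prescribe as gradient the orthogonal projection of $\bar g_{k+1}$ onto $\eta_k^\perp$ in the rescaled metric. At $z_0=\bar x_0$, prescribe $f_0$ and $\bar g_0$. Since $\bar g_{k+1}\perp\bar\xi_k$, the same induction shows that all points, prescribed gradients, and records converge to their Euclidean counterparts. A correction of $\bar f$ that tends to zero in $C^2$ realizes these data and defines $F_t$.

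The first condition in (3) holds for small $t$, because $c_1<\frac12$ makes it strict in the limit. □

## 4 Lower bounds

### 4.1 A family of slow trajectories

Our starting point is Powell's planar spiral [14], along which the angle between $\xi_k$ and $-g_k$ is constant. We let this angle increase slowly to $\pi/2$. To separate successive turns, we superpose spirals with slightly different frequencies. Rotating trajectories are also combined with interpolation in [7], for the heavy-ball method.

Fix parameters

$$0<\gamma\le1,\qquad 0<\varepsilon\le\psi\le\min\{\gamma,\tfrac1{10}\}.$$

In this subsection, $c$ and $C$ denote positive constants that depend only on $\psi$. Define

$$\nu_0=1,\qquad\nu_{k+1}=\nu_k+\gamma_k,\qquad\gamma_0=\psi,\qquad\gamma_k=\begin{cases}\varepsilon,&\nu_k<\varepsilon^{-2},\\ \gamma,&\nu_k\ge\varepsilon^{-2}\end{cases}\quad(k\ge1).$$

We work in the real Hilbert space of square-integrable complex functions of $\omega\in[1-\psi,1+\psi]$. The inner product is $\langle u,v\rangle=\mathsf E[\operatorname{Re}(\bar uv)]$, where $\mathsf E$ is the average over this interval. For $k\ge1$, put

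$$W_k=\sqrt{\omega(\nu_k-1)-\tfrac14(1-\omega)^2},\qquad u_k=\frac{1+\omega}2+\mathrm iW_k,\qquad v_k=\frac{1-\omega}2+\mathrm iW_k .$$

Then $|u_k|^2=\omega\nu_k$ and $|v_k|^2=\omega(\nu_k-1)$. Since $\nu_k-1\ge\psi$, we have $\frac78(\nu_k-1)\le W_k^2\le\frac{11}{10}(\nu_k-1)$. Also, $W_{k+1}^2=W_k^2+\omega\gamma_k$ and $\gamma_k\le\nu_k-1$. Hence

$$c\sqrt{\nu_k}\le W_k\le C\sqrt{\nu_k},\qquad W_k\le W_{k+1}\le2W_k. \tag{8}$$

Define steps $d_k$ and gradients $g_k$ by

$$d_0=1,\quad g_0=-1,\qquad g_k=-v_kd_{k-1}=-u_kd_k\quad(k\ge1). \tag{9}$$

The modulus $|d_k|$ does not depend on $\omega$. Writing $G_k=\|g_k\|$ and using $\mathsf E[\omega]=1$, we obtain

$$G_k^2=\nu_k|d_k|^2,\qquad G_{k+1}^2=(\nu_{k+1}-1)|d_k|^2=G_k^2-(1-\gamma_k)|d_k|^2. \tag{10}$$

Thus $G_k$ is positive and nonincreasing, with $G_0=1$ and $G_1^2=\psi$. For $k\ge1$ we have $|g_k|^2=\omega G_k^2$ pointwise.

For $k\ge1$, let $\sigma_k=W_{k+1}-W_k=\omega\gamma_k/(W_k+W_{k+1})$. By (9),

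$$g_{k+1}-g_k=(\omega-\mathrm i\sigma_k)d_k. \tag{11}$$

Since $\gamma_k/\sqrt{\nu_k}\le\varepsilon$, we have $0\le\sigma_k\le C\varepsilon$. For fixed $\omega$, the sequence $\sigma_k$ is monotone on each of the two ranges of $k$ where $\gamma_k$ is constant. Its total variation is therefore at most $C\varepsilon$. The same bounds hold for the modulus and total variation of $q_k=\mathrm i\sigma_k/(\omega-\mathrm i\sigma_k)$. We may thus define, for $k\ge1$,

$$r_k=-q_kg_k-\sum_{j>k}(q_j-q_{j-1})g_j,\qquad x_k=\frac{g_k-r_k}{\omega}.$$

These satisfy

$$\|r_k\|\le C\varepsilon G_k,\qquad r_{k+1}-r_k=-q_k(g_{k+1}-g_k)=-\mathrm i\sigma_kd_k. \tag{12}$$

Finally, put $x_0=x_1-d_0$ and $f_{k+1}=f_k-\frac12|d_k|^2$, with $f_0$ arbitrary for now.

**Lemma 3** *The triples $(x_k,g_k,f_k)$ form a quadratic-like trajectory, with $x_{k+1}-x_k=d_k$ and $p_k=d_k/|d_k|^2$.*

*Proof* Equations (11) and (12) give $x_{k+1}-x_k=d_k$. By (9),

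$$\langle g_{k+1},d_k\rangle=-\tfrac12|d_k|^2\,\mathsf E[1-\omega]=0.$$

For $k\ge1$, the number $u_k$ solves $u^2-(1+\omega)u+\omega\nu_k=0$. As $v_k=u_k-\omega$, this says $(\nu_k-u_k)v_k=(\nu_k-1)u_k$. Therefore $\nu_kd_k+g_k=(\nu_k-1)d_{k-1}$. Dividing by $G_k^2$ and using (10), we obtain

$$\frac{d_k}{|d_k|^2}=\frac{d_{k-1}}{|d_{k-1}|^2}-\frac{g_k}{G_k^2}.$$

This identifies $p_k$, and (7) follows. □

The next lemma contains all the estimates needed for interpolation.

**Lemma 4** *Let $1\le i<j$ and $T=\sum_{k=i}^{j-1}\nu_k^{-1/2}$. Then*

$$\|\Delta g\|\ge cG_i\min\{T,1\},\qquad\|\Delta g\|^2\ge(1-C/T)\,G_i^2, \tag{13}$$

$$\|\Delta x-\Delta g\|\le(2\psi+C\varepsilon)\|\Delta g\|, \tag{14}$$

$$|D_{ij}|\le C\varepsilon G_i^2T^2,\qquad|D_{ij}|\le\frac12\sum_{k=i}^{j-1}\gamma_k|d_k|^2+C\varepsilon G_i^2. \tag{15}$$

*Proof* By (9), $g_j=(G_j/G_i)e^{\mathrm i\Theta}g_i$, where $\Theta=\sum_{k=i}^{j-1}(\arg v_{k+1}-\arg u_k)$ and the arguments lie in $(0,\pi)$. Differentiation in $\omega$ gives

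$$(\arg v_k)'=\frac{1+\omega}{4\omega W_k},\qquad(\arg u_k)'=\frac{1-\omega}{4\omega W_k},\qquad\Big(\frac1{W_k}\Big)'=-\frac{2\nu_k-1-\omega}{4W_k^3}.$$

From (8) and $|1-\omega|\le\frac1{10}$, it follows that

$$cT\le\Theta'\le CT,\qquad|\Theta''|\le CT. \tag{16}$$

Pointwise, $|g_j-g_i|\ge|g_i|\,|\sin\Theta|$. The range of $\Theta$ is an interval of length $\ell\ge cT$. The integral of $\sin^2$ over such an interval is at least $\frac12(\ell-|\sin\ell|)\ge c\min\{\ell,\ell^3\}$. Changing variables and using $\Theta'\le CT$, we obtain $\mathsf E[\sin^2\Theta]\ge c\min\{T,1\}^2$. This proves the first part of (13).

Integration by parts and (16) give

$$\left|\int\omega\cos\Theta\,d\omega\right|=\left|\Big[\frac{\omega\sin\Theta}{\Theta'}\Big]-\int\Big(\frac\omega{\Theta'}\Big)'\sin\Theta\,d\omega\right|\le\frac CT .$$

Since $\langle g_i,g_j\rangle=G_iG_j\,\mathsf E[\omega\cos\Theta]$ and $G_j\le G_i$, the second part of (13) follows.

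By (10), $\sum_{k=i}^{j-1}|d_k|\le G_iT$. The two parts of (12) therefore yield

$$\|r_j-r_i\|\le C\varepsilon G_i\min\{T,1\}\le C\varepsilon\|\Delta g\|.$$

Now (14) follows from $\omega\Delta x=\Delta g-(r_j-r_i)$.

To prove (15), put $h_k=f_k-\frac12\langle x_k,\omega x_k\rangle$. Subtracting a quadratic from the data does not change $D_{ij}$, so

$$D_{ij}=h_j-h_i-\tfrac12\langle r_i+r_j,x_j-x_i\rangle. \tag{17}$$

By (7), $D_{k,k+1}=0$. Summing (17) over consecutive pairs and subtracting, we get

$$D_{ij}=\frac12\sum_{k=i}^{j-1}\big\langle(r_k-r_i)+(r_{k+1}-r_j),\ d_k\big\rangle .$$

Each difference in parentheses has norm at most $C\varepsilon G_iT$. This proves the first part of (15).

For the second part, note that $\|x_k\|\le CG_k$ and $\langle x_k,\omega x_k\rangle=\|(g_k-r_k)/\sqrt\omega\|^2$. The latter differs from $G_k^2$ by at most $C\varepsilon G_k^2$. Hence, by (17), $D_{ij}$ differs by at most $C\varepsilon G_i^2$ from

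$$f_j-f_i-\tfrac12(G_j^2-G_i^2)=-\frac12\sum_{k=i}^{j-1}\gamma_k|d_k|^2,$$

where we used (10). □

### 4.2 Nonconvex functions

We first treat nonconvex objectives, as in the convergence theorems of [19].

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 holds, $L>0$, $N\ge1$, and $\dim\mathcal M\ge N+2$. Then there are a smooth function $f$ on $\mathcal M$, bounded below and with $\|\nabla^2f\|\le L$, and a run of Algorithm 1 with exact Wolfe steps such that*

$$\min_{0\le k\le N}\|\nabla f(x_k)\|^2\ge c\,\frac{L\,(f(x_0)-f_*)}{\log(N+1)}>0 .$$

*Proof* Take $\gamma=1$ and $\psi=\frac1{10}$. Fix $\varepsilon$ so small that (14) gives $\|\Delta g\|\le2\|\Delta x\|$. All constants are now absolute. By (10), $G_k$ is eventually constant, so $c\le G_k\le1$. Also, $\|x_k\|\le C$ and $|d_k|^2\le C/(k+1)$.

We add one real coordinate. Put $y_k=\sum_{l<k}|d_l|^2=2(f_0-f_k)$ and

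$$\tilde x_k=(x_k,y_k),\qquad\tilde g_0=-\tfrac12(d_0,1),\qquad\tilde g_k=(g_k,0)\quad(k\ge1).$$

The triples $(\tilde x_k,\tilde g_k,f_k)$ satisfy (7) with $\tilde p_k=(p_k,1)$. We claim that, for all $i<j$,

$$\|\Delta\tilde g\|\le C\|\Delta\tilde x\|,\qquad|\tilde D_{ij}|\le C\|\Delta\tilde x\|^2. \tag{18}$$

Suppose $i\ge1$ and $T\le1$. Then $\tilde D_{ij}=D_{ij}$, and (18) follows from (13)–(15).

In the remaining cases $\|\Delta\tilde x\|\ge c$. For $i\ge1$ this follows from (13) and (14), and for $i=0$ it follows from $y_j\ge1$. The gradients are bounded and $|f_j-f_i|\le\frac12\|\Delta\tilde x\|$. Thus $\|\Delta\tilde g\|\le C$ and $|\tilde D_{ij}|\le C\|\Delta\tilde x\|$, which again gives (18).

By (18), condition (5) holds with $(-\Lambda,\Lambda)$ in place of $(\mu,L)$ for an absolute constant $\Lambda\ge1$. By (7), the points and gradients with $k\le N$ lie in the span of $\tilde x_0,\tilde g_0,\dots,\tilde g_N$. We embed this span isometrically in $\mathbb R^n$, where $n=\dim\mathcal M$. Lemma 1 gives a smooth interpolant $F$ with

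$$\|\nabla^2F\|\le\Lambda+1,\qquad f_0-\inf F\le C\log(N+1).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For large $\varrho$, set

$$\bar f(z)=f_0+\chi(\|z\|/\varrho)\,(F(z)-f_0).$$

When $\varrho$ is large enough, $\|\nabla F\|\le C\varrho$ and $|F-f_0|\le C\varrho^2$ for $\|z\|\le2\varrho$. Hence $\|\nabla^2\bar f\|\le C$, with a constant independent of $n$ and $N$. The function $\bar f$ still interpolates the data, is constant outside a ball, and satisfies $\inf\bar f\ge\inf F$.

Multiply $\bar f$ and the data by a constant so that this Hessian bound becomes $L/2$. The asserted inequality then holds for the Euclidean trajectory. Apply Lemma 2, and extend $t^2F_t\circ\Phi_t^{-1}$ by a constant to all of $\mathcal M$. Both sides of the inequality scale as $t^2$, so the theorem follows for small $t$ after decreasing $c$. □

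### 4.3 Strongly convex functions

Strong convexity does not restore a linear rate that is uniform in the dimension.

**Theorem 3** *Let $0<\mu<L$, $\kappa=L/\mu$, and $a>a_\kappa$. There is $c=c(\kappa,a)>0$ with the following property. Suppose Assumption 1 holds and $\dim\mathcal M\ge N+2$. Around any point of $\mathcal M$ there are arbitrarily small balls $\mathcal C$, pairs $(f,x_0)\in\mathcal F_{\mu,L}(\mathcal C)$, and runs of Algorithm 1 with exact Wolfe steps such that*

$$f(x_k)-f_*\ge c\,(k+1)^{-a}\,(f(x_0)-f_*)>0\qquad(0\le k\le N).$$

*If $R^{\rm fw}=R^{\rm bw}=\exp$, these are the runs with exact line search.*

*Proof* We first construct Euclidean data. As the data can be rescaled, we may assume $L=1/\mu=\sqrt\kappa$. Take $\gamma=1/(1+a)<\frac12$, so that $\gamma_k\le(1-\gamma_k)/a$ for all $k$.

For large $k$ we have $\nu_k=\gamma k+\text{const}$. By (10),

$$G_{k+1}^2/G_k^2=1-a/k+O(k^{-2}).$$

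Therefore $k^aG_k^2$ has a positive limit, and $g_k,x_k\to0$. Choose $f_0$ so that $f_k\to0$. Summing (10) gives

$$\tfrac12G_k^2\le f_k\le G_k^2. \tag{19}$$

Let $\delta>0$. We claim that, if first $\psi$ and then $\varepsilon$ are chosen small enough, all pairs $0\le i<j$ satisfy

$$\|\Delta x-\Delta g\|\le\delta\|\Delta g\|,\qquad|D_{ij}|\le\Big(\frac1{2a}+\delta\Big)\|\Delta g\|^2. \tag{20}$$

Suppose $i\ge1$. The first inequality is (14). If $T\le\varepsilon^{-1/3}$, the first parts of (13) and (15) give $|D_{ij}|\le C\varepsilon^{1/3}\|\Delta g\|^2$. If $T>\varepsilon^{-1/3}$, their second parts and (10) give

$$\|\Delta g\|^2\ge(1-C\varepsilon^{1/3})G_i^2,\qquad|D_{ij}|\le\frac{G_i^2-G_j^2}{2a}+C\varepsilon G_i^2 .$$

Since $C$ depends only on $\psi$, (20) follows for small $\varepsilon$.

Suppose $i=0$. For small $\varepsilon$ and all $j\ge1$, we have $\|g_j\|\le\sqrt\psi$, $\|x_j\|\le2\sqrt\psi$, and $0\le f_j\le\psi$. Moreover, $x_0=x_1-d_0$, $g_0=-d_0$, and $f_0=f_1+\frac12$. Thus $\Delta x$ and $\Delta g$ both equal $d_0+O(\sqrt\psi)$, and $D_{0j}=O(\sqrt\psi)$, with absolute constants. This proves (20). Letting $j\to\infty$ shows that (20) remains true when the triple $(0,0,0)$ is added to the data.

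Since $a>a_\kappa$, we can choose $\lambda\in(1,\sqrt\kappa)$ with $(\lambda-1)/(\lambda+1)>1/a$. Put $(1/\lambda,\lambda)$ in place of $(\mu,L)$ in (5). By the first part of (20), the right-hand side is at least

$$\Big(\frac{\lambda-1}{2(\lambda+1)}-O(\delta)\Big)\|\Delta g\|^2,$$

where the implied constant depends only on $\lambda$. Hence (5) holds for small $\delta$. We have now fixed $\psi$ and $\varepsilon$ in terms of $\kappa$ and $a$. By (19), $f_k\ge c(\kappa,a)(k+1)^{-a}f_0$ for all $k$.

As in Theorem 2, the data with $k\le N$ lie in a space of dimension at most $N+2$. Apply Lemma 1 to these data and $(0,0,0)$, and undo the normalization of $\mu$ and $L$. We obtain a smooth interpolant $\bar f$ on $\mathbb R^n$ with minimum $0$, whose Hessian eigenvalues lie in a compact subinterval of $(\mu,L)$.

Choose a ball $\Omega$ centered at $0$, outside which $\bar f>f_0+1$, and take $F_t$ from Lemma 2. Use a cutoff outside $\Omega$ to join $F_t$ to the constant $f_0+1$, keeping its values there at least $f_0+1$. Multiplying by $t^2$ and composing with $\Phi_t^{-1}$ defines a smooth function $f$ on $\mathcal M$.

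For small $t$, the ball $\mathcal C=\Phi_t(\Omega)$ is a convex domain, $(f,x_0)\in\mathcal F_{\mu,L}(\mathcal C)$, and $t^{-2}f_*\to0$. Lemma 2 gives the bound after decreasing $c$. With the exponential map, $f$ is strictly convex along each step, so the point of zero slope is the first local minimizer. □

## 5 Upper bounds

### 5.1 Optimal transport-free formulae

In this section $R^{\rm fw}=R^{\rm bw}=\exp$ and (4) holds. Put

$$p_k=\frac{\xi_k}{\|g_k\|^2},\qquad S_k=\|p_k\|^2,\qquad\tau_k=\alpha_k\|g_k\|^2,\qquad\Delta_k=f(x_k)-f(x_{k+1}).$$

Then $x_{k+1}=\exp_{x_k}(\tau_kp_k)$. Along $\tau\mapsto\exp_{x_k}(\tau p_k)$, the slope of $f$ goes from $-1$ to $0$, and its derivative is at most $LS_k$. Hence $\tau_k\ge1/(LS_k)$. With exact line search, we also have $\Delta_k\ge1/(2LS_k)$. If $\beta_k=\beta_k^{\rm FR}$, then

$$p_{k+1}=P_kp_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad S_{k+1}=S_k+\frac1{\|g_{k+1}\|^2}. \tag{21}$$

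**Remark 1** The classical argument used in [19] shows that Theorem 2 is sharp. On $\mathbb R^n$, run FR with exact Wolfe steps, for which it coincides with DY. Let $m=\min_{k<N}\|g_k\|$. By (21), $\Delta_k\ge c_1\tau_k\ge c_1m^2/(L(k+1))$ for $k<N$. Therefore

$$m^2\le\frac{L(f(x_0)-f_*)}{c_1\log(N+1)}.$$

For strongly convex functions, we restart whenever a step decreases $f$ less than it would decrease a quadratic:

$$\beta_k=\begin{cases}\beta_k^{\rm FR},&f(x_k)-f(x_{k+1})\ge\frac12\alpha_k\|g_k\|^2,\\0,&\text{otherwise.}\end{cases} \tag{22}$$

This formula is transport-free, and it has quadratic termination by Proposition 1. Dai and Kou [2] use the same comparison of actual and quadratic decrease in a different restart strategy.

Below, $(f,x_0)\in\mathcal F_{\mu,L}(\mathcal C)$ with minimizer $x_*$. We set $\rho=1/a_\kappa$ and $b=2/(1+\rho)$. On $\mathcal C$ we have the standard bounds

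$$\tfrac\mu2\operatorname{dist}(x,x_*)^2\le f(x)-f_*\le\tfrac1{2\mu}\|\nabla f(x)\|^2. \tag{23}$$

The proof of the rate rests on two lemmas.

**Lemma 5** *For $x\in\mathcal C$, we have $-\langle\nabla f(x),\log_xx_*\rangle\ge b\,(f(x)-f_*)$.*

*Proof* Assume $x\ne x_*$. Let $\varphi$ be $f-f_*$ along the unit-speed geodesic from $x_*$ to $x$. Let $\ell$ be its length, and put $m=\varphi'(\ell)/\ell\in[\mu,L]$. The left-hand side equals $m\ell^2$. Integrating $\varphi'(t)\le\min\{Lt,\ m\ell-\mu(\ell-t)\}$ gives

$$\varphi(\ell)\le\frac{\ell^2}2\Big(m+\frac{(m-\mu)(L-m)}{L-\mu}\Big).$$

Since $(m-\mu)(L-m)\le m(\sqrt L-\sqrt\mu)^2$, we obtain $\varphi(\ell)\le\frac12(1+\rho)m\ell^2$. □

**Lemma 6** *Suppose the sectional curvature on $\mathcal C$ is at least $-K$, where $K\ge0$. Suppose the first $m$ steps of FR with exact line search satisfy $\tau_k\le2\Delta_k$. Then, with $\Gamma=\exp\big(2K(f(x_0)-f_*)/\mu\big)$,*

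$$f(x_m)-f_*\le\Big(\frac{6\Gamma}{1+\rho m/(2\kappa)}\Big)^{a_\kappa}(f(x_0)-f_*).$$

*Proof* Shifting and scaling $f$, we may assume $f_*=0$, $\mu=1$, and $L=\kappa$. Write $f_k=f(x_k)$ and assume $f_m>0$. Define

$$V_k=\langle\log_{x_k}x_*,p_k\rangle,\qquad Y_k=f_kS_k.$$

The field $-\log_xx_*$ is the gradient of $\frac12\operatorname{dist}(x,x_*)^2$. By the Hessian comparison theorem [13], the Hessian of this function at distance $\ell$ from $x_*$ is at most $\sqrt K\ell\coth(\sqrt K\ell)\le1+K\ell^2/3$. By (23), this is at most $1+Kf_k$ along step $k$. Hence

$$\langle\log_{x_{k+1}}x_*,P_kp_k\rangle\ge V_k-(1+Kf_k)\tau_kS_k .$$

Using (21), Lemma 5, and $\tau_k\le2\Delta_k$, we obtain

$$V_{k+1}\ge V_k-2(1+Kf_k)S_k\Delta_k+bf_{k+1}(S_{k+1}-S_k).$$

Now $f_{k+1}(S_{k+1}-S_k)=Y_{k+1}-Y_k+S_k\Delta_k$, while $2-b=\rho b$ and $b\ge1$. It follows that

$$Y_{k+1}-\frac{V_{k+1}}b\le Y_k-\frac{V_k}b+(\rho+2Kf_k)S_k\Delta_k. \tag{24}$$

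Put $Z_k=1+\sum_{l<k}(\rho+2Kf_l)S_l\Delta_l$. Lemma 5 gives $V_0\ge bY_0$, and (23) gives $|V_k|\le\sqrt{2Y_k}$. Summing (24) therefore yields $Y_k\le Z_k-1+\sqrt{2Y_k}$. Solving this inequality, we find $Y_k\le Z_k+\sqrt{2Z_k}$. Consequently,

$$\sum_{k<m}(\rho+2Kf_k)\frac{\Delta_k}{f_k}=\sum_{k<m}\frac{Z_{k+1}-Z_k}{Y_k}\ge\int_1^{Z_m}\frac{dz}{z+\sqrt{2z}}=2\log\frac{\sqrt{Z_m}+\sqrt2}{1+\sqrt2}\ge\log\frac{Z_m}6 .$$

The left-hand side is at most $\rho\log(f_0/f_m)+2Kf_0$. Finally, $S_k\Delta_k\ge1/(2\kappa)$ gives $Z_m\ge1+\rho m/(2\kappa)$. □

**Theorem 4** *Let $(f,x_0)\in\mathcal F_{\mu,L}(\mathcal C)$, and suppose the sectional curvature on $\mathcal C$ is at least $-K$, where $K\ge0$. Run Algorithm 1 with $R^{\rm fw}=R^{\rm bw}=\exp$, exact line search, and formula (22). Then, for $N\ge1$ and $\Gamma$ as in Lemma 6,*

$$f(x_N)-f_*\le\Big(\frac{12\,a_\kappa^2\kappa^2\,\Gamma}{N}\Big)^{a_\kappa}(f(x_0)-f_*).$$

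*Proof* The restarts divide the first $N$ steps into $J$ nonempty blocks. Each block begins with a steepest descent step. By (23) and $\Delta_k\ge1/(2LS_k)$, this step multiplies the error by at most $1-1/\kappa$.

Some block has length $m+1\ge N/J$. Its first $m$ steps pass the test in (22). Since $1+\rho m/(2\kappa)\ge\rho(m+1)/(2\kappa)$, Lemma 6 shows that this block multiplies the error by at most $(12a_\kappa\kappa\Gamma J/N)^{a_\kappa}$. The other blocks contribute at most $(1-1/\kappa)^{J-1}$. The claim follows from

$$J^{a_\kappa}(1-1/\kappa)^{J-1}\le e\,J^{a_\kappa}e^{-J/\kappa}\le(a_\kappa\kappa)^{a_\kappa}.\qquad\square$$

The constant in Theorem 3 does not depend on the formula. Theorems 3 and 4 therefore identify the optimal exponent.

**Corollary 1** *Fix $0<\mu<L$. For a given formula, take the supremum of the relative error after $N$ exact line searches over all $n$, all convex domains $\mathcal C\subset\mathbb R^n$, and all pairs in $\mathcal F_{\mu,L}(\mathcal C)$. The infimum of this quantity over transport-free formulae with quadratic termination is $N^{-a_\kappa+o(1)}$ as $N\to\infty$.*

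### 5.2 A second inverse retraction

We finally show that the lower bounds are caused by missing information. Set $\beta_0=\beta_0^{\rm FR}$ and, for $k\ge1$,

$$\beta_k=\begin{cases}\beta_k^{\rm FR},&\big\langle g_{k+1},(R^{\rm bw}_{x_{k+1}})^{-1}(x_{k-1})\big\rangle\ge0,\\0,&\text{otherwise.}\end{cases} \tag{25}$$

The inner product vanishes in linear CG, so (25) has quadratic termination. It is a version of Powell's test [14] in which an inverse retraction replaces the transported gradient.

**Proposition 3** *Run Algorithm 1 with $R^{\rm fw}=R^{\rm bw}=\exp$ and formula (25).*

1. *Let $\mathcal C$ be a sufficiently small ball around a given point of $\mathcal M$, and let $(f,x_0)\in\mathcal F_{\mu,L}(\mathcal C)$. With exact line search,*
$$f(x_N)-f_*\le\Big(1-\frac3{4\kappa^2}\Big)^{N/2}(f(x_0)-f_*).$$
2. *Let $\mathcal M=\mathbb R^n$, and let $f$ be bounded below with $\|\nabla^2f\|\le L$. With exact Wolfe steps,*
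$$\min_{k<N}\|g_k\|^2\le\frac{3L(f(x_0)-f_*)}{c_1\sqrt N}.$$

*Proof* Let $\Psi=\log_{x_{k+1}}\circ\exp_{x_k}$. In case 1, continuity lets us choose $\mathcal C$ so small that $\|\mathrm D\Psi(u)-P_k\|\le\frac12$ whenever $\|u\|\le\operatorname{diam}\mathcal C$. In case 2, $\mathrm D\Psi$ is the identity.

Call step $k$ *good* if $\langle g_{k+1},P_kg_k\rangle\le\frac12\|g_{k+1}\|\|g_k\|$. By (4), every steepest descent step is good.

Suppose $\beta_{k-1}>0$ and step $k$ passes the test in (25). Then $u=\log_{x_k}x_{k-1}$ equals $-w(\xi_k+g_k)$, where $w=\alpha_{k-1}/\beta_{k-1}>0$. Split $u=u_\parallel+u_\perp$ with respect to $\xi_k$, so that $\|u_\perp\|\le w\|g_k\|$. The vector $\Psi(u_\parallel)$ is parallel to $\eta_k$, and hence orthogonal to $g_{k+1}$. Therefore

$$0\le\langle g_{k+1},\Psi(u)-\Psi(u_\parallel)\rangle\le-w\langle g_{k+1},P_kg_k\rangle+\tfrac w2\|g_{k+1}\|\|g_k\|,$$

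and step $k$ is good. Thus a step that is not good causes a restart and is followed by a good step. As step $0$ is good, at least $N/2$ of the first $N$ steps are good.

For a good step,

$$L\operatorname{dist}(x_k,x_{k+1})\ge\|g_{k+1}-P_kg_k\|\ge\tfrac{\sqrt3}2\|g_k\|.$$

In case 1, this and (23) give $\Delta_k\ge\frac\mu2\operatorname{dist}(x_k,x_{k+1})^2\ge\frac3{4\kappa^2}(f(x_k)-f_*)$.

In case 2, put $m=\min_{k<N}\|g_k\|$. By (21), $S_k\le N/m^2$ for $k<N$. A good step therefore has

$$\Delta_k\ge c_1\tau_k=\frac{c_1\|x_{k+1}-x_k\|}{\sqrt{S_k}}\ge\frac{\sqrt3\,c_1m^2}{2L\sqrt N}.$$

Combining these bounds over the good steps proves both claims. □

## 6 Conclusions

One inverse retraction is enough to form a CG direction, but the data it supplies cannot distinguish a jammed run from linear CG. Under Assumption 1 and in dimension at least $N+2$, this limits every formula to the order $1/\log N$ for the squared gradient norm of a nonconvex function. It also limits every formula to the exponent $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ for a strongly convex function. Both limits are attained in the settings of Section 5, and one more inverse retraction removes them there.

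The scope of the lower bounds should be kept in mind. The objective depends on $N$, so they say nothing about the asymptotic rate for one fixed function. Quadratic termination cannot be dropped, since steepest descent is transport-free and converges linearly. Formulae that use trial points of the line search, or ambient coordinates of an embedded manifold, lie outside Definition 1. We have not determined how much trial points can help.

## References

[1] Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton, NJ (2008)

[2] Dai, Y.-H., Kou, C.-X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. 23, 296–320 (2013)

[3] Dai, Y.-H., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. 10, 177–182 (1999)

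[4] Das Gupta, S., Freund, R. M., Sun, X. A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)

[5] Drori, Y., Shamir, O.: The complexity of finding stationary points with stochastic gradient descent. In: Proceedings of the 37th International Conference on Machine Learning, PMLR 119 (2020)

[6] Fletcher, R., Reeves, C. M.: Function minimization by conjugate gradients. Comput. J. 7, 149–154 (1964)

[7] Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)

[8] Hestenes, M. R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards 49, 409–436 (1952)

[9] Karimi, S., Vavasis, S.: Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613 (2021)

[10] Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)

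[11] Meurant, G.: On prescribing the convergence behavior of the conjugate gradient algorithm. Numer. Algorithms 84, 1353–1380 (2020)

[12] Nemirovski, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York, NY (1983)

[13] Petersen, P.: Riemannian Geometry, 3rd ed. Springer, Cham (2016)

[14] Powell, M. J. D.: Restart procedures for the conjugate gradient method. Math. Program. 12, 241–254 (1977)

[15] Ring, W., Wirth, B.: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. 22, 596–627 (2012)

[16] Sato, H.: Riemannian conjugate gradient methods: general framework and specific algorithms with convergence analyses. SIAM J. Optim. 32, 2690–2717 (2022)

[17] Sato, H., Iwai, T.: A new, globally convergent Riemannian conjugate gradient method. Optimization 64, 1011–1031 (2015)

[18] Taylor, A. B., Hendrickx, J. M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307–345 (2017)

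[19] Zhu, X., Sato, H.: Riemannian conjugate gradient methods with inverse retraction. Comput. Optim. Appl. 77, 779–810 (2020)
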